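\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title[Importance Sampling on Monotone Graphs]{Polynomial Bounds for Sinkhorn-Guided Importance Sampling with Resampling on Monotone Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sequential importance sampling for perfect matchings can require exponentially many samples, even on band graphs and even with Sinkhorn weights. This paper shows that resampling removes the exponential cost on every monotone bipartite graph, with arbitrary edge weights lying within a fixed factor of one another. After an explicit set of rarely used edges is deleted, a row-by-row sampler guided by a single Sinkhorn scaling counts and samples perfect matchings to accuracy $\varepsilon$ with a number of particles polynomial in $n$ and $1/\varepsilon$. It makes no Markov chain moves. The degree of the polynomial is large and depends on the weight ratio. The proof shows, using stable polynomials and a contraction argument, that the errors of the Sinkhorn approximation do not accumulate along the graph. On some biconvex graphs, with no edges deleted, the same sampler has exponentially large variance.
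\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
\noindent Sequential importance sampling builds a perfect matching one edge at a time and corrects for its choices with a weight. For the band graphs $-s\le j-i\le t$, Tsao~\cite{tsao} showed that uniform choices need exponentially many samples, and that choices read off from a Perron eigenvector need only boundedly many when $s$ and $t$ are fixed. That eigenvector has $\binom{s+t}{t}$ coordinates and has no analogue for less regular graphs. His paper ends by asking whether monotone graphs admit an efficient importance sampling algorithm, and how much Sinkhorn balancing helps. The present work answers the first question by way of the second: Sinkhorn balancing combined with resampling is a polynomial-time algorithm on all monotone graphs, once rare edges are removed.

The rest of this section sets up the problem and the algorithm. Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:results} states the results. Sections~\ref{sec:layers} and~\ref{sec:lookahead} prove the main estimate.

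\subsection{Monotone restrictions}
A bipartite graph on rows $[n]$ and columns $[n]$ is \emph{convex} if each row $i$ is adjacent to an interval $[a_i,b_i]$ of columns, and \emph{biconvex} if the neighborhoods of the columns are intervals too. It is \emph{monotone} if it is convex and both $a_i$ and $b_i$ are nondecreasing in $i$. These classes arise in permutation tests for truncated data~\cite{dgh}. A monotone graph has a perfect matching exactly when $a_i\le i\le b_i$ for all $i$. This is assumed throughout, and the transposed graph is then also monotone.

Let $K\ge1$ be an integer. A matrix $A$ is \emph{$K$-monotone} if its support is a monotone graph and its nonzero entries lie in $[1,K]$. The aims are to estimate $\per A$ and to sample from
\[\nu(\pi)=\frac{1}{\per A}\prod_{i=1}^n A_{i\pi(i)}.\]
When $K=1$, these are the number of perfect matchings and the uniform distribution on them.

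\subsection{Sinkhorn scaling}
If every edge of the support lies in a perfect matching, there are positive $x_i,y_j$ such that $\beta_{ij}=x_iA_{ij}y_j$ is doubly stochastic, and $\beta$ is unique~\cite{sk}. Let $\beta_*$ be its smallest nonzero entry. Write $\beta(I,J)$ for the sum of the entries of the submatrix $\beta[I,J]$. For a vector $z$, write $z(S)=\sum_{v\in S}z_v$, $z^S=\prod_{v\in S}z_v$ and $z^\theta=\prod_v z_v^{\theta_v}$. Put
\[t_{ij}=\sum_{s>i}\beta_{sj},\qquad h_i(U)=\prod_{j\in U}t_{ij}.\]
The \emph{look-ahead} $h_i(U)$ is a guess, up to a constant, at the weight of the ways to match the last $n-i$ rows to the columns $U$. A \emph{state at time $i$} is a set $U$ with $h_i(U)>0$ that is left unused by some matching of the first $i$ rows. For states $U\supseteq U'$ at times $i\le l$, define
\[Q_{i,l}(U,U')=\per\beta[\{i+1,\dots,l\},U\setminus U']\,\frac{h_l(U')}{h_i(U)},\qquad Q_i=Q_{i-1,i},\]
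with all other entries zero. Then $Q_{i,l}=Q_{i+1}\cdots Q_l$. Let $Q_{i,l}\one(U)$ denote a row sum, and let $Z_l=Q_{0,l}\one([n])$. In particular $Z_n=\per\beta=\per A\cdot\prod_ix_i\prod_jy_j$.

\subsection{Importance sampling with resampling}
The sampler carries $N$ partial matchings, called particles.
\begin{algorithm}\label{alg}
Start with $N$ empty matchings. For $i=1,\dots,n$, let $U^1,\dots,U^N$ be the current sets of unused columns, and proceed as follows.
\begin{itemize}
\item Compute $W_i=\frac1N\sum_{a=1}^N Q_i\one(U^a)$. If $W_i=0$, stop and return $\hat Z=0$.
\item Draw $N$ new particles independently. Each one is particle $a$ extended by the edge $(i,j)$ with probability $Q_i(U^a,U^a\setminus\{j\})/(NW_i)$.
\end{itemize}
Return $\hat Z=W_1\cdots W_n$ and the first particle.
\end{algorithm}
The case $N=1$ is ordinary sequential importance sampling. Given $\beta$, a run takes $O(Nn^2)$ arithmetic operations.

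\section{Related Work}\label{sec:related}
\noindent Exact counting on monotone graphs is \#P-complete, by a theorem of Liu and Meng~\cite{lm}. Markov chains give polynomial-time approximations for all nonnegative matrices~\cite{jsv}, now in time $\tilde O(n^3)$ at fixed accuracy~\cite{cgvy}. Dyer, Jerrum and M\"uller~\cite{djm} proved that the simpler switch chain mixes rapidly on monotone graphs. It can be exponentially slow on biconvex ones. The particle method of~\cite{jw} also relies on Markov chain moves.

Less is known about the sequential methods used in practice. Beichl and Sullivan~\cite{bs} introduced Sinkhorn guidance, and Harrison and Miller~\cite{hm} developed related look-ahead proposals for weighted tables. Sample sizes for particular band graphs were found in~\cite{dk,tsao}, using the criterion of Chatterjee and Diaconis~\cite{cd}. The closest general result is that of Alimohammadi, Diaconis, Roghani and Saberi~\cite{adrs}: Sinkhorn-guided sampling is polynomial when all degrees exceed $(\frac12+\lambda)n$, for fixed $\lambda>0$. They also point out that, without resampling, it needs exponentially many samples on the graph $|i-j|\le1$. The results below require no density or regularity.

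Several tools are borrowed. The reduction of particle error to a bound on the look-ahead is standard~\cite{cdg,alv}. Lower bounds come from Gurvits's capacity method~\cite{gur}, in the form given by Anari and Oveis Gharan~\cite{ao}. The upper bounds are in the spirit of Huber and Law~\cite{hl}. Layered descriptions of monotone graphs appear in~\cite{bl,lm}. The use of a cut-off to obtain geometric decay imitates the energy proofs of Saint-Venant's principle.

\section{Results}\label{sec:results}
\noindent The main theorem is the following. The trimming step is defined in Section~\ref{sec:trim}.
\begin{theorem}\label{thm:main}
For each $K$ there is a constant $C$ with the following property. Let $A$ be an $n\times n$ $K$-monotone matrix with $n\ge2$, and let $0<\varepsilon<\frac12$. Trim $A$ at level $\varepsilon/2$, and run Algorithm~\ref{alg} on the result with $N\ge(n/\varepsilon)^C$ particles. Then:
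\begin{itemize}
\item[1.] With probability at least $3/4$, the estimate $\hat Z/(\prod_ix_i\prod_jy_j)$ lies within a factor $1\pm\varepsilon$ of $\per A$.
\item[2.] The law of the returned matching is within $\varepsilon$ of $\nu$ in total variation.
\end{itemize}
\end{theorem}
The trimming, and a sufficiently accurate scaling, take polynomial time (Section~\ref{sec:numerics}). In particular, one polynomial covers the band graphs for all $s$ and $t$ at once.

The quantity $e^{-n}/\prod_ix_i\prod_jy_j$ that Sinkhorn scaling suggests for $\per A$ can be wrong by an exponential factor. The heart of the paper is that this error is almost the same from every state.
\begin{theorem}\label{thm:look}
Let $A$ be $K$-monotone, with every edge in a perfect matching, and put $\Theta=(3Kn/\beta_*)^{7000K^5}$. For all $0\le i\le l\le n$ and every state $U$ at time $i$,
\begin{equation}\label{eq:look}
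Z_i\cdot Q_{i,l}\one(U)\le\Theta\, Z_l .
\end{equation}
\end{theorem}
Let $\nu_i$ be the law under $\nu$ of the state at time $i$, and let $\eta_i=Q_{0,i}([n],\cdot)/Z_i$ be the law that the particles aim at. The case $l=n$ says that $\nu_i\le\Theta\eta_i$. The next proposition converts such comparisons into sample sizes. It does not use monotonicity.
\begin{proposition}\label{prop:particle}
The estimate $\hat Z$ has mean $Z_n$.
\begin{itemize}
\item[1.] If \eqref{eq:look} holds for all $i\le l$ and $U$, then $\E\hat Z^2\le e^{n\Theta/N}Z_n^2$, and each perfect matching $\pi$ is returned with probability at least $e^{-n\Theta/N}\nu(\pi)$.
\item[2.] If $N\ge n$, then $\E\hat Z^2\ge Z_n^2\,\nu_i(F)^2/(eN\eta_i(F))$ for $0<i<n$ and every nonempty set $F$ of states at time $i$.
\end{itemize}
\end{proposition}
Part 1 is an almost-perfect sampling statement in the sense of~\cite{tsao}: with $N\ge n\Theta$, the density of $\nu$ with respect to the output is at most $e$.

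\subsection{Trimming}\label{sec:trim}
Since $\beta_*$ can be exponentially small, long edges are removed first. With $1/0=\infty$, define the \emph{length} of the edge $(i,j)$ by
\[\ell_{ij}=\sum_{s=i+1}^{j}\frac1{s-a_s}\quad(j\ge i),\qquad \ell_{ij}=\sum_{s=j}^{i-1}\frac1{b_s-s}\quad(j\le i).\]
Let $\tau=\lceil1+\log n+2K^2\log(n^2/\varepsilon)\rceil$. To \emph{trim at level $\varepsilon$}, set to zero all entries of length greater than $\tau$, recompute the lengths, and repeat until nothing changes.
\begin{proposition}\label{prop:trim}
The trimmed matrix is $K$-monotone, each of its edges lies in a perfect matching, and its permanent is at least $(1-\varepsilon)\per A$. Its scaling satisfies $\beta_*\ge K^{-12}n^{-8}e^{-K\tau}$.
\end{proposition}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:trim}, trimming changes the permanent by a relative error of at most $\varepsilon/2$, and changes $\nu$ by at most $\varepsilon/2$ in total variation. It also makes $\Theta$ at most a power of $n/\varepsilon$ that depends only on $K$. If $N\ge32n\Theta/\varepsilon^2$, then Proposition~\ref{prop:particle} bounds the relative variance of $\hat Z$ by $\varepsilon^2/16$, and the further total variation error by $\varepsilon^2/32$. Chebyshev's inequality finishes the proof.
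\end{proof}

\subsection{Beyond monotone graphs}
Algorithm~\ref{alg} can fail on the larger classes. Trimming is defined only for monotone matrices and is not applied here. The first example below is the one on which Matthews and Blumberg showed the switch chain to be slow; see~\cite{djm}. The second shows that a lower bound on $\beta_*$ cannot replace monotonicity.
\begin{proposition}\label{prop:examples}
Let $k\ge2$ and $N\ge n$.
\begin{itemize}
\item[1.] Take the biconvex graph with $n=2k-1$ in which row $k$ sees all columns and, for $1\le i<k$, row $i$ sees $[k,k+i]$ and row $k+i$ sees $[i,k]$. Then $\E\hat Z^2/Z_n^2\ge(5/4)^{k-1}/(9eN)$.
\item[2.] Take the convex graph with $n=2k$ in which the first $k$ rows see all columns and row $k+i$ sees $\{2i-1,2i\}$. Then $\beta_*=1/n$ and $\E\hat Z^2/Z_n^2\ge2^k/(e(n+1)N)$.
\end{itemize}
\end{proposition}
Propositions~\ref{prop:particle}, \ref{prop:trim} and~\ref{prop:examples} are proved in Section~\ref{sec:appendix}. The next two sections prove Theorem~\ref{thm:look}, under its hypotheses and with
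\[\Lambda=(3Kn/\beta_*)^{8K^3},\qquad L=\log\Lambda.\]

\section{Monotone permutations as layered Markov chains}\label{sec:layers}
\noindent Set $c_0=0$, and let $c_{p+1}$ be the largest of $c_p+1$ and the $b_i$ with $a_i\le c_p$. Stop when $c_M=n$. For $0\le p<M$, define
\[V_{2p}=\{\text{columns in }(c_p,c_{p+1}]\},\qquad V_{2p+1}=\{\text{rows $i$ with }a_i\in V_{2p}\},\]
and put $V_{2M}=\emptyset$. By monotonicity, each row of $V_{2p+1}$ sees a final segment of $V_{2p}$, an initial segment of $V_{2p+2}$, and nothing else. So edges join consecutive \emph{layers} $V_k$, and between two consecutive layers the neighborhoods are nested. Submatrices will be indexed by sets of vertices in either order.

For $v\in V_k$, let $\alpha_v=\beta(v,V_{k+1})$ and $q_v=1-\alpha_v=\beta(v,V_{k-1})$. The total $m_k=\beta(V_k,V_{k+1})$ satisfies $m_{k-1}+m_k=|V_k|$ with $m_{-1}=0$, so it is an integer. Every perfect matching sends a set $S_k\subseteq V_k$ of size $m_k$ to the next layer. Under $\nu$, these sets form a Markov chain with weights $\prod_kB(S_k,V_{k+1}\setminus S_{k+1})$, where
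\[B(S,T)=e^{|S|}\per\beta[S,T]\]
and $B(S,T)=0$ if $|S|\ne|T|$.

A \emph{potential} $u$ is a real function on vertices. For an edge $e$ joining row $s$ to column $j$, put $\nabla_eu=u_j-u_s$. The sum of $\nabla_eu$ over a matching of $S$ to $T$ depends only on $S$ and $T$, and is written $u(S,T)$.

\subsection{Upper bounds}
Let $I$ and $J$ be subsets of two consecutive layers, in either order. Let $\gamma_{vw}=g_vA_{vw}g_w$ be any positive scaling of $A[I,J]$. For $S\subseteq I$, put
\[\sigma_v=\gamma(v,J),\qquad D_w(S)=\sum_{v\in S}\gamma_{vw}/\sigma_v,\qquad\text{so that}\quad\sum_{w\in J}D_w(S)=|S|.\]
\begin{lemma}\label{lem:chain}
Suppose that $S\subseteq I$ can be matched to $T\subseteq J$, and let $m=|S|=|T|$. There is a number $\kappa(S,T)\ge1$, depending only on $K$ and the support of $A[S,T]$, such that
\begin{equation}\label{eq:chain1}
e^m\per\gamma[S,T]\le\kappa(S,T)\,\sigma^S\prod_{w\in T}D_w(S).
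\end{equation}
For $\gamma=\beta$, moreover,
\begin{equation}\label{eq:chain2}
\kappa(S,T)\,B(S,T)\le\Lambda\,\sigma^S\prod_{w\in T}D_w(S).
\end{equation}
\end{lemma}
\begin{proof}
Assume $m\ge1$. List $S$ as $v_1,\dots,v_m$ so that each $w\in T$ sees an initial segment. Let $\xi_p=g_{v_p}/\sigma_{v_p}$ and $\Xi_p=\xi_1+\dots+\xi_p$. Let each $w\in T$ independently pick $v_p$ with probability proportional to $A_{v_pw}\xi_p$. The probability that all picks differ is
\[P=\per\gamma[S,T]\Big/\Big(\sigma^S\prod_{w\in T}D_w(S)\Big).\]
Reveal who picks $v_m$, then $v_{m-1}$, and so on. If $v_m,\dots,v_{p+1}$ were each picked once, the number of remaining neighbors of $v_p$ is $H_p=|\{w\in T:w\sim v_p\}|-(m-p)$. Here $H_p\ge1$ and $H_1=1$. Define $\kappa=\prod_p(1+2K^2/H_p)$.

For $p\ge2$, these $H_p$ vertices pick $v_p$ independently, with odds $o_w\in[o/K,Ko]$, where $o=\xi_p/\Xi_{p-1}$. Exactly one does so with probability $P_p=O/\prod_w(1+o_w)$, where $O=\sum_wo_w$. If all $o_w\le\mu$, concavity of the logarithm gives
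\begin{equation}\label{eq:one}
P_p\le\frac{O}{(1+\mu)^{O/\mu}}\le\frac{\mu}{e\log(1+\mu)}\le\frac{1+\mu}{e}.
\end{equation}

Let $\theta=K^2/H_p$. Then $P_p\le(1+2\theta)/e$. This is trivial if $\theta\ge1$, and so also for $p=1$. Otherwise take $\mu=\theta O$ in the first inequality of \eqref{eq:one} and maximize over $O$. This gives
\[eP_p\le e(1-\theta)^{1/\theta-1}=\exp\sum_{r\ge1}\frac{\theta^r}{r(r+1)}\le e^\theta\le1+2\theta.\]
Multiplying over $p$ proves \eqref{eq:chain1}.

Next, $(1+2\theta)O\le O+2K^2\cdot Ko$. Apply \eqref{eq:one} with $\mu=Ko$ to the list of odds enlarged by $2K^2$ copies of $Ko$. For $p\ge2$ this gives
\[e(1+2\theta)P_p\le(1+Ko)^{2K^2+1}\le(\Xi_p/\Xi_{p-1})^{3K^3}.\]
Hence $e^m\kappa P\le e(1+2K^2)(\Xi_m/\Xi_1)^{3K^3}$.

Finally let $\gamma=\beta$, and let $v_0\in I$ have the largest neighborhood in $J$. Then $1/\xi_p=\sum_{w\in J}A_{v_pw}g_w$ lies between $\beta_*/(Kg_{v_0})$ and $K/g_{v_0}$. So $\Xi_m/\Xi_1\le nK^2/\beta_*$, and \eqref{eq:chain2} follows.
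\end{proof}

\begin{lemma}\label{lem:upper}
In the sums below, $S\subseteq V_k$ and $T\subseteq V_{k+1}$ have size $m_k$ and $B(S,T)>0$.
\begin{itemize}
\item[(a)] For each $S$, $\ \sum_T\kappa(S,T)B(S,T)\,\alpha^{V_{k+1}\setminus T}\le\Lambda\alpha^S$.
\item[(b)] Let $W(S,T)=q^{V_k\setminus S}B(S,T)\,\alpha^{V_{k+1}\setminus T}$. Then $\sum_{S,T}\kappa W\le\Lambda$. For every potential $u$,
\[\sum_{S,T}\frac{W(S,T)}{\kappa(S,T)}\,e^{u(S,T)}\le\exp\sum_e\beta_e(e^{\nabla_eu}-1),\]
where $e$ ranges over the edges between $V_k$ and $V_{k+1}$.
\item[(c)] Let $I\subseteq V_k$ and $\sigma_v=\beta(v,I)$. For every $X\subseteq V_{k-1}\cup V_{k+1}$, $\ B(I,X)\le\Lambda^2\sigma^X$.
\end{itemize}
\end{lemma}
\begin{proof}
The numbers $D_w(S)+\alpha_w$ for $w\in V_{k+1}$ have mean $1$. By the AM--GM inequality,
\[\sum_T\alpha^{V_{k+1}\setminus T}\prod_{w\in T}D_w(S)\le\prod_w(D_w(S)+\alpha_w)\le1.\]
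With \eqref{eq:chain2}, this gives (a) and the first claim of (b). Now apply \eqref{eq:chain1} to $\gam_e=\beta_ee^{\nabla_eu}$. The second sum in (b) is then at most
\[\prod_{v\in V_k}(q_v+\gamma(v,V_{k+1}))\le\exp\sum_{v\in V_k}(\gamma(v,V_{k+1})-\alpha_v),\]
as claimed. For (c), let $X^\pm=X\cap V_{k\pm1}$ and assume $B(I,X)>0$. By \eqref{eq:chain2},
\[B(I,X)=\sum_{T\subseteq I}B(X^-,T)B(X^+,I\setminus T)\le\Lambda^2\sigma^X\prod_{w\in I}\big(D_w(X^-)+D_w(X^+)\big).\]
The factors of the last product again have mean $1$.
\end{proof}

\subsection{Lower bounds}
A real polynomial is \emph{stable} if it is identically zero or does not vanish when all variables have positive imaginary part. Stability is preserved by products, differentiation, setting a variable to zero, and substituting nonnegative linear forms. For multiaffine $f$ in the variables $V$, it is also preserved by $f(z)\mapsto z^Vf(1/z)$~\cite{wag}. A function $f$ on sets is identified with the polynomial $\sum_Sf(S)z^S$. For $f$ with nonnegative coefficients and $\theta\ge0$, define
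\[\Psi_f(\theta)=\inf_{z>0}\log\frac{f(z)}{z^\theta}+\sum_v\theta_v\log\theta_v .\]
\begin{theorem}[\cite{ao}, Theorem 1.1]\label{thm:ao}
If $f$ and $g$ are stable with nonnegative coefficients, then for every $\theta\ge0$,
\[f(\partial_z)g(z)\big|_{z=0}\ \ge\ \exp\Big(\Psi_f(\theta)-\sum_v\theta_v\Big)\inf_{z>0}\frac{g(z)}{z^\theta}.\]
\end{theorem}
(Coordinates with $\theta_v=0$ are handled by setting $z_v=0$ in both polynomials.)

\begin{lemma}\label{lem:glue}
Let $f$ and $g$ be stable multiaffine polynomials with nonnegative coefficients on $V_k$ and $V_{k+1}$, with $f$ homogeneous of degree $m_k$. Let $\gamma\ge0$ be any weighting of the edges between these layers, with total $m_k$ and vertex sums $\theta$ on $V_k$ and $\theta'$ on $V_{k+1}$. Put $D(\gamma)=\sum_e\gamma_e\log(\gamma_e/\beta_e)$. Then
\[\log\sum_{S,T}f(S)B(S,T)g(T)\ge\Psi_f(\theta)+\Psi_g(\theta')-D(\gamma).\]
If also $\theta'\le1$, then $f^+(S')=\sum_Sf(S)B(S,V_{k+1}\setminus S')$ is stable and
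\begin{equation}\label{eq:step}
\Psi_{f^+}(1-\theta')\ge\Psi_f(\theta)-D(\gamma).
\end{equation}
\end{lemma}
\begin{proof}
Let $G(z)$ be $g$ evaluated at the linear forms $\sum_v\beta_{vw}z_v$. The first sum equals $e^{m_k}f(\partial_z)G(z)|_{z=0}$. The weighted AM--GM inequality gives
\[\Big(\sum_v\beta_{vw}z_v\Big)^{\theta'_w}\ge\prod_v\big(\beta_{vw}z_v\theta'_w/\gamma_{vw}\big)^{\gamma_{vw}}.\]
So $G(z)\ge z^\theta\exp(\Psi_g(\theta')-D(\gamma))$, and Theorem~\ref{thm:ao} gives the first claim.

For fixed $\zeta>0$, take $g(z)=\prod_w(z_w+\zeta_w)$. The first sum is then $f^+(\zeta)$, and
\[\Psi_g(\theta')=\sum_w(1-\theta'_w)\log\frac{\zeta_w}{1-\theta'_w}.\]
This proves \eqref{eq:step}. Finally, $e^{-m_k}f^+(\zeta)$ is the coefficient of $z^{V_k}$ in the stable polynomial $z^{V_k}f(1/z)\prod_w(\zeta_w+\sum_v\beta_{vw}z_v)$, so $f^+$ is stable.
\end{proof}

\subsection{Cutting off a potential}
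Let $k$ be even with $k+4\le2M$, and call $V_k,\dots,V_{k+4}$ the \emph{window}. Put $\phi(t)=e^t-1-t$ and
\[\En(u)=\sum_e\beta_e\,\phi(\nabla_eu),\]
where the sum is over the edges inside the window. The next lemma says that a potential can be switched off within one window, at a cost that does not depend on $n$.
\begin{lemma}\label{lem:cut}
For every potential $u$ on the window, there are a constant $\lambda$ and a potential $\tilde u$ with $\tilde u=(u-\lambda)/2$ on $V_k$, $\ \tilde u=0$ on $V_{k+4}$, and $\En(\tilde u)\le7K^2\En(u)$.
\end{lemma}
\begin{proof}
For each column $j\in V_{k+2}$, choose a median of the row values $u_s$ under the probabilities $\beta_{sj}$. Let $\lambda$ be the least of these medians, attained at column $j^*$. Subtract $\lambda$ from $u$. Now every $j\in V_{k+2}$ gives mass at least $\frac12$ to rows with $u_s\ge0$, and $j^*$ gives mass at least $\frac12$ to rows with $u_s\le0$. The negative and positive parts of $u$ will be cut in different places. Note that replacing $u$ by either part does not increase any $\phi(\nabla_eu)$.

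\emph{The negative part.} Let $u'=\min(u,0)$ on $V_k\cup V_{k+1}\cup V_{k+2}$, and $u'=0$ elsewhere. The edges from $j\in V_{k+2}$ to $V_{k+3}$ contribute at most
\[\phi(\min(u_j,0))\le2\sum_{s:\,u_s\ge0}\beta_{sj}\,\phi(u_j-u_s).\]
Therefore $\En(u')\le3\En(u)$.

\emph{The positive part.} Let $R$ be the set of neighbors of $j^*$. Choose $s_0\in R$ so that each of
\[R^-=\{s\in R:u_s\le0,\ s\le s_0\},\qquad R^+=\{s\in R:u_s\le0,\ s\ge s_0\}\]
receives mass at least $\frac14$ from $j^*$. Then $x(R)\le4Kx(R^\pm)$. Write $u^+=\max(u,0)$. If a column $j$ is adjacent to all of $R^-$, or to all of $R^+$, it follows that
\begin{equation}\label{eq:hub}
\beta(R,j)\,\phi(u_j^+)\le4K^2\sum_{s\in R}\beta_{sj}\,\phi(u_j-u_s).
\end{equation}
All edges at $R$ lie in the window. Let $u''=u^+$ on the rows $s\le s_0$ and the columns $j\le j^*$, and $u''=0$ elsewhere. Two kinds of edges $(s,j)$ cross this cut.
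\begin{itemize}
\item Suppose $s>s_0$ and $j\le j^*$. Then $a_s\le j\le j^*\le b_{s_0}\le b_s$, so $s\in R$ and $j$ is adjacent to all of $R^-$. The gradient of $u''$ is $u_j^+$, so \eqref{eq:hub} bounds the contribution of these edges at $j$.
\item Suppose $s\le s_0$ and $j>j^*$. In the same way, $s\in R$ and $j$ is adjacent to all of $R^+$. The gradient is $-u_s^+$. On $t\ge0$, the function $\psi(t)=\phi(-t)$ is increasing and convex, with $\psi(2t)\le4\psi(t)$ and $\psi(t)\le\phi(t)$. Since $u_s^+\le|u_j-u_s|+u_j^+$,
\[\phi(-u_s^+)\le2\phi(u_j-u_s)+2\phi(u_j^+),\]
and \eqref{eq:hub} applies to the last term.
\end{itemize}
The two kinds involve different columns, so $\En(u'')\le(2+8K^2)\En(u)$. Take $\tilde u=(u'+u'')/2$ and use the convexity of $\En$.
\end{proof}

\section{Analysis of the look-ahead}\label{sec:lookahead}
\noindent For layers $r\le k$, define the weight of the segment between them by
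\[Y_{r,k}=\sum_{S_r,\dots,S_k}q^{V_r\setminus S_r}\prod_{p=r}^{k-1}B(S_p,V_{p+1}\setminus S_{p+1})\cdot\alpha^{S_k},\]
where $S_p\subseteq V_p$ and $|S_p|=m_p$. Sinkhorn's guess stands in for everything outside the segment. The bounds of Section~\ref{sec:layers} lose a factor $\Lambda$ per layer. The next proposition shows that the total loss is nevertheless a bounded power of $\Lambda$.
\begin{proposition}\label{prop:super}
Let $\Gamma=\Lambda^{214K^2}$. Then $Y_{r,k}\ge1/\Lambda$ for $r\le k$, and
\[Y_{r,k}\ge Y_{r,p}\,Y_{p+1,k}/\Gamma\qquad(r\le p<k).\]
\end{proposition}

\subsection{Contraction}
Fix $r$. Let $f_r(S)=q^{V_r\setminus S}\,\I\{|S|=m_r\}$ and $f_{k+1}=f_k^+$, as in Lemma~\ref{lem:glue}. The polynomial $f_r$ is the coefficient of a power of $t$ in $\prod_v(q_vt+z_v)$. Hence it is stable, and so is every $f_k$. Put
\[\Phi_k=\log f_k(\alpha)=\log Y_{r,k},\qquad\Psi_k=\Psi_{f_k}(\alpha),\qquad\Delta_k=\Phi_k-\Psi_k\ge0.\]
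Lemma~\ref{lem:upper}(a), and \eqref{eq:step} with $\gamma=\beta$, give
\begin{equation}\label{eq:mono}
\Phi_{k+1}\le\Phi_k+L,\qquad\Psi_{k+1}\ge\Psi_k.
\end{equation}
Also $\Phi_r\le0$ and $\Psi_r\ge-L$. To see the latter, note that $f_r(\alpha z)$ is the coefficient of $t^{m_r}$ in $\prod_v(q_v+\alpha_vz_vt)\ge z^\alpha t^{m_r}$. Theorem~\ref{thm:ao} in the single variable $t$ gives
\[f_r(\alpha z)\ge z^\alpha\,m_r^{m_r}e^{-m_r}/m_r!\ge z^\alpha/(3n).\]

\begin{lemma}\label{lem:contract}
Let $\delta=1/(17K^2)$. If $k$ is even and $r+2\le k\le2M-4$, then
\[\Delta_{k+4}\le(1-\delta)\Delta_{k-2}+6L.\]
\end{lemma}
\begin{proof}
Let $d=\Phi_{k-2}-\Phi_{k+4}+6L$, which is nonnegative by \eqref{eq:mono}. Draw $S_r,\dots,S_{k+4}$ with probability proportional to the corresponding term of $Y_{r,k+4}$. Let $\alpha'_v=\Pb(v\in S_k)$ for $v\in V_k$. The idea is that a large $d$ reduces $\Delta$ directly, while a small $d$ makes it cheap to move part of the way from $\alpha$ to $\alpha'$.

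\emph{Step 1: the window is close to Sinkhorn's guess.} Let $k\le p\le k+3$, $\ S=S_p$ and $T=V_{p+1}\setminus S_{p+1}$. Lemma~\ref{lem:upper}(c) with $I=V_{p-1}$ gives
\[f_p(S)\le\Lambda^2e^{\Phi_{p-2}}q^{V_p\setminus S}\le\Lambda^{2+p-k}e^{\Phi_{k-2}}q^{V_p\setminus S}.\]
By Lemma~\ref{lem:upper}(a), the layers after $p+1$ contribute at most $\Lambda^{k+3-p}\alpha^{V_{p+1}\setminus T}$. So the law of $(S,T)$ is at most $e^{d-L}W$, with $W$ as in Lemma~\ref{lem:upper}(b). That lemma and Jensen's inequality give $\E\log\kappa\le d$, and then, for any potential $\tilde u$,
\[\E\,\tilde u(S,T)\le2d+\sum_e\beta_e(e^{\nabla_e\tilde u}-1).\]
Subtract $\sum_e\beta_e\nabla_e\tilde u$ from both sides and add over the four values of $p$. The terms from the three inner layers cancel, since each of their vertices has total weight $1$ both in the matching and in $\beta$. If $\tilde u=0$ on $V_{k+4}$, this leaves
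\[\sum_{v\in V_k}(\alpha'_v-\alpha_v)\tilde u_v\le8d+\En(\tilde u).\]
The vectors $\alpha'$ and $\alpha$ both sum to $m_k$ on $V_k$. Lemma~\ref{lem:cut} therefore shows that every potential $u$ satisfies
\begin{equation}\label{eq:dual}
\sum_{v\in V_k}(\alpha'_v-\alpha_v)u_v\le16d+14K^2\En(u).
\end{equation}

\emph{Step 2: a cheap weighting.} Let $\theta=(1-\delta)\alpha+\delta\alpha'$ on $V_k$. Consider weightings $\gamma\ge0$ of the edges in the window, with vertex sums $\theta$ on $V_k$, $1$ on the inner layers, and $q$ on $V_{k+4}$. These have the same total as $\beta$ between any two consecutive layers. By Fenchel duality,
\[\min_\gamma\sum_e\gamma_e\log\frac{\gamma_e}{\beta_e}=\sup_u\Big(\delta\sum_{v\in V_k}(\alpha'_v-\alpha_v)u_v-\En(u)\Big),\]
and the minimum is attained whenever the supremum is finite. By \eqref{eq:dual}, the supremum is at most $16\delta d$. Four applications of \eqref{eq:step} now give
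\begin{equation}\label{eq:four}
\Psi_{k+4}\ge\Psi_{f_k}(\theta)-16\delta d.
\end{equation}

\emph{Step 3: the gain.} The function $\omega(\vartheta)=\inf_{z>0}\log(f_k(\alpha z)/z^\vartheta)$ is concave, and $\omega(\alpha)=\Psi_k$. The vector $\theta$ vanishes wherever $\alpha$ does and has the same sum. Hence
\[\Psi_{f_k}(\theta)=\omega(\theta)+\sum_v\theta_v\log(\theta_v/\alpha_v)\ge\omega(\theta).\]
By Lemma~\ref{lem:upper}(a), $\Pb(S_k=S)\le\Lambda^4e^{-\Phi_{k+4}}f_k(S)\alpha^S$. Since $\E z^{S_k}\ge z^{\alpha'}$, this gives $\omega(\alpha')\ge\Phi_{k+4}-4L$. So \eqref{eq:four} yields
\[\Psi_{k+4}\ge(1-\delta)\Psi_k+\delta(\Phi_{k+4}-4L)-16\delta d.\]
Finally, $\Phi_{k+4}-\Psi_k\le\Phi_{k+4}-\Psi_{k-2}=\Delta_{k-2}+6L-d$. Therefore
\[\Delta_{k+4}\le(1-\delta)(\Delta_{k-2}+6L-d)+4\delta L+16\delta d,\]
and the lemma follows because $16\delta\le1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
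The first claim is $\Phi_k\ge\Psi_k\ge\Psi_r\ge-L$. At the first even index $r'\ge r$, one has $\Delta_{r'}\le2L$. By Lemma~\ref{lem:contract}, $\Delta\le6L/\delta=102K^2L$ at the indices $r',r'+6,r'+12,\dots$. By \eqref{eq:mono}, $\Delta\le107K^2L$ at every index. In particular,
\[\Psi_{f_p}(\alpha)\ge\log Y_{r,p}-107K^2L.\]
Now reverse the order of the rows, the columns and the layers, and exchange $\alpha$ with $q$. This preserves every property used so far. Run the same argument from layer $k$ down to layer $p+1$. It produces a stable polynomial $g$ on $V_{p+1}$ such that
\[Y_{r,k}=\sum_{S,T}f_p(S)B(S,T)g(T),\qquad\Psi_g(q)\ge\log Y_{p+1,k}-107K^2L.\]
Apply Lemma~\ref{lem:glue} with $\gamma=\beta$.
\end{proof}

\subsection{From layers to rows}
\begin{proof}[Proof of Theorem~\ref{thm:look}]
Multiplying every $Q_i$ by $e$ does not affect \eqref{eq:look}, so assume this has been done. Let $n_p=|V_1|+|V_3|+\dots+|V_{2p-1}|$. A state at time $n_p$ consists of a set $S\subseteq V_{2p}$ of size $m_{2p}$ and all later columns, and its look-ahead is $\alpha^S$. Hence $Z_{n_p}=Y_{0,2p}$.

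Suppose that the rows $I=\{i+1,\dots,l\}$ lie in one layer. Since $\beta(I,j)+t_{lj}=t_{ij}$, Lemma~\ref{lem:upper}(c) gives
\begin{equation}\label{eq:local}
Q_{i,l}\one(U)\le\frac{\Lambda^2}{h_i(U)}\prod_{j\in U}\big(\beta(I,j)+t_{lj}\big)=\Lambda^2.
\end{equation}
Applied to a whole layer, the same lemma gives $Q_{n_p,n_{p+1}}(S,S')\le\Lambda^2q^{V_{2p+2}\setminus S'}\alpha^{S'}$. Therefore $Q_{n_p,n_r}\one\le\Lambda^2Y_{2p+2,2r}$ for $r>p$. Proposition~\ref{prop:super} now shows, for $p\le r$, that
\begin{equation}\label{eq:boundary}
Z_{n_p}\le\Gamma\Lambda Z_{n_r},\qquad Z_{n_p}\,Q_{n_p,n_r}\one\le\Gamma^2\Lambda^3Z_{n_r}.
\end{equation}

For general $i<l$, choose $p$ and $r$ with $n_{p-1}\le i<n_p$ and $n_r<l\le n_{r+1}$. By \eqref{eq:local} and \eqref{eq:boundary},
\[Z_i\le\Lambda^2Z_{n_{p-1}}\le\Gamma\Lambda^3Z_{n_p},\qquad Z_{n_r}\le\Gamma\Lambda Z_{n_{r+1}}\le\Gamma\Lambda^3Z_l.\]
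If $r=p-1$, these bounds and \eqref{eq:local} give $Z_iQ_{i,l}\one\le\Gamma\Lambda^7Z_l$. If $r\ge p$, then $Q_{i,l}\one\le\Lambda^4\max Q_{n_p,n_r}\one$, so $Z_iQ_{i,l}\one\le\Gamma^4\Lambda^{13}Z_l$. Finally, $\Gamma^4\Lambda^{13}\le\Lambda^{870K^2}\le\Theta$.
\end{proof}

\section{Conclusions and future work}\label{sec:future}
\noindent On a trimmed monotone graph, Sinkhorn scaling makes a polynomial error in each layer, and the graph forgets that error at a rate independent of $n$. Plain importance sampling multiplies the errors together, while resampling only adds them.

The exponents obtained here are far too large for practical use, and the resulting running time is worse than the best Markov chain bounds. The theorem establishes that a sequential algorithm is polynomial; it does not give a faster algorithm. Finding the true size of $\Theta$, and deciding whether trimming is needed, are natural next steps. No positive result is proved for general convex graphs. By Proposition~\ref{prop:examples}, they require a change to the algorithm, such as a different look-ahead or a different order of the rows.

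\section{Appendix}\label{sec:appendix}
\subsection{Proof of Proposition~\ref{prop:particle}}
The argument uses the conditional particle filter, as in~\cite{alv}. For a perfect matching $\pi$, let $U_i^\pi$ be its state at time $i$, so that $\prod_iQ_i(U_{i-1}^\pi,U_i^\pi)=Z_n\nu(\pi)$. Let $\E^\pi$ refer to the process in which particle $1$ is forced to follow $\pi$, and the other particles are drawn as usual.

The returned particle has $N^n$ possible lines of ancestors, which contribute equally by symmetry. Along a given line, the choices that produce $\pi$ have probability $Z_n\nu(\pi)/(N^n\hat Z)$. Hence, for $r=0,1,2$,
\begin{equation}\label{eq:bias}
\E\big[\hat Z^r\,\I\{\pi\text{ is returned}\}\big]=Z_n\nu(\pi)\,\E^\pi\hat Z^{r-1}.
\end{equation}
Summing the case $r=1$ over $\pi$ gives $\E\hat Z=Z_n$.

Let $\hat Z_i=W_1\cdots W_i$, and let $\zeta_i$ be $\hat Z_i$ times the empirical measure of the states at time $i$. Then $\hat Z_i=\zeta_{i-1}(Q_i\one)$, and
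\[\E^\pi[\zeta_i(g)\mid\text{past}]=(1-\tfrac1N)\,\zeta_{i-1}(Q_ig)+\tfrac1N\hat Z_i\,g(U_i^\pi).\]
Iterating gives
\begin{equation}\label{eq:iterate}
\E^\pi\hat Z_l=(1-\tfrac1N)^{l-1}Z_l+\frac1N\sum_{i=1}^{l-1}(1-\tfrac1N)^{l-1-i}\,\E^\pi[\hat Z_i]\,Q_{i,l}\one(U_i^\pi).
\end{equation}
Under \eqref{eq:look}, the ratios $v_l=\E^\pi\hat Z_l/Z_l$ satisfy $v_l\le1+\frac\Theta N\sum_{1\le i<l}v_i$. So $v_n\le(1+\Theta/N)^n$. Part 1 follows from \eqref{eq:bias}, with Jensen's inequality in the case $r=0$.

For $N\ge n$, two uses of \eqref{eq:iterate} give
\[\frac{\E^\pi\hat Z}{Z_n}\ge\frac{Z_i\,Q_{i,n}\one(U_i^\pi)}{eNZ_n}=\frac{\nu_i(U_i^\pi)}{eN\eta_i(U_i^\pi)}.\]
Part 2 follows from \eqref{eq:bias} with $r=2$ and the Cauchy--Schwarz inequality.

\subsection{Proof of Proposition~\ref{prop:trim}}
Lengths increase as an edge moves away from the diagonal along a row or a column. So each round leaves a monotone graph containing the diagonal. By symmetry, it suffices from now on to consider edges $(i,j)$ with $j>i$. If $\ell_{ij}<\infty$, the edge lies in the perfect matching that also uses $(s,s-1)$ for $i<s\le j$ and is diagonal elsewhere. If $\ell_{ij}=\infty$, then $a_s=s$ for some $s\in(i,j]$, and the edge lies in no perfect matching.

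\emph{Long edges are rare.} The columns before $a_s$ are matched to rows before $s$. So, in every perfect matching, exactly $H_s=s-a_s+1$ of the rows up to $s$ are matched to columns from $a_s$ on.

Let $\ell_{ij}<\infty$, and let $T$ be the set of rows $s\ge i$ matched to columns at most $j$. Condition on $T$ and on the matching outside $T$, and suppose that $\pi(i)=j$ remains possible. Reveal the rows of $T$ in decreasing order. While $j$ is free, a row $s\in T\cap(i,j]$ has at most $H_s$ available columns, one of which is $j$. If $s$ takes $j'\ne j$ and a row $s'<s$ takes $j$, then exchanging their columns is allowed and changes the weight by a factor at most $K^2$. So $s$ takes $j$ with conditional probability at least $1/(K^2H_s)$.

The $r$th row $s$ of $(i,j]\setminus T$ has $s-a_s\ge r$, because these $r$ rows and row $i$ can all be counted by $H_s$. Such rows thus contribute at most $1+\log n$ to $\ell_{ij}$. Since $H_s\le2(s-a_s)$,
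\[\nu(\pi(i)=j)\le\exp\Big(-\frac{\ell_{ij}-1-\log n}{2K^2}\Big).\]
Each deleted edge therefore has probability at most $\varepsilon/n^2$ for the matrix from which it is deleted. At most $n^2$ edges are deleted, so a fraction at least $1-\varepsilon$ of the permanent survives.

\emph{Short edges have large Sinkhorn weight.} Work in the trimmed matrix. For $s\ge i$, monotonicity gives
\[\beta(s,[i])\le K\frac{y([a_s,i])}{y([a_s,b_s])}\le K\frac{y([a_i,i])}{y([a_i,b_i])}\le K^2\beta(i,[i]).\]
The rows $s\ge i$ put mass at least $1$ on $[i]$. So some edge $(i,j')$ with $j'\le i$ has $x_iy_{j'}\ge K^{-3}n^{-2}$. By transposition, some edge $(i',i)$ with $i'\le i$ has $x_{i'}y_i\ge K^{-3}n^{-2}$. Since $(i',j')$ is an edge, $x_{i'}y_{j'}\le1$. Hence $x_iy_i\ge K^{-6}n^{-4}$ for every $i$.

Now fix an edge $(i,j)$ with $j>i$. Let $X_s$ be the sum of $x_{s'}$ over the rows $s'\le s$ with $b_{s'}\ge i$, and let $p\ge i$ be the last row adjacent to column $i$. Then $X_py_i\le1$. For $p<s\le j$, the rows before $s$ put mass exactly $s-a_s$ on $[a_s,b_s]$, and $a_s>i$. So
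\[s-a_s\le KX_{s-1}\,y([a_s,b_s])\le KX_{s-1}/x_s,\qquad\text{that is,}\quad X_s\le\Big(1+\frac K{s-a_s}\Big)X_{s-1}.\]
Hence $x_jy_i\le X_jy_i\le e^{K\ell_{ij}}$, and
\[\beta_{ij}\ge x_iy_j=\frac{(x_iy_i)(x_jy_j)}{x_jy_i}\ge K^{-12}n^{-8}e^{-K\tau}.\]

\subsection{Proof of Proposition~\ref{prop:examples}}
In the first graph, the scaling is symmetric under reversal. Let $X_i=x_i+\dots+x_k$ and $Y_i=y_k+\dots+y_{k+i}$. For $1\le i<k$, the scaling equations read $x_iY_i=y_{k+i}X_i=1$. They give $X_{i+1}Y_i=X_iY_{i-1}$. Calling this constant $p=X_1y_k$, one finds $X_i=(1+1/p)X_{i+1}$. The equation for column $k$ is $y_k(2X_1-x_k)=1$, so $1/p=2-x_k/X_1\ge1$. Then $x_k/X_1\le\frac12$, so $1/p\ge\frac32$ and $X_1/x_k\ge(5/2)^{k-1}$.

Let $F$ be the set of states at time $k-1$ in which column $k$ has been used. The first $k-1$ rows have $2^{k-1}$ matchings, and all but one lead to $F$. Under $\eta_{k-1}$, the exceptional one has weight proportional to $X_1$, and each of the others has weight proportional to $x_k$. So $\eta_{k-1}(F)\le(4/5)^{k-1}$. On the other hand, $\nu_{k-1}(F)=(2^{k-1}-1)/(2^k-1)\ge\frac13$. Apply Proposition~\ref{prop:particle}.

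In the second graph, the nonzero entries of $\beta$ are $1/n$ and $1/2$. The law $\eta_k$ is uniform on all $\binom{2k}k\ge4^k/(n+1)$ sets of size $k$, while $\nu_k$ is supported on $2^k$ of them. Take $F$ to be this support.

\subsection{Approximate scalings}\label{sec:numerics}
Suppose that the algorithm uses a scaling $\hat\beta$ of the trimmed matrix whose entries are within a factor $e^{1/n}$ of those of $\beta$. Each entry of each $Q_{i,l}$ changes by a factor at most $e^2$, so \eqref{eq:look} holds with $e^6\Theta$. Proposition~\ref{prop:particle} is unchanged, and $Z_n=\per\hat\beta/h_0([n])$ is still a known multiple of the permanent.

For this it suffices that all row and column sums of $\hat\beta$ be within $\eta=\beta_*/(8n^3)$ of $1$. Indeed, write $\log(\hat\beta_{ij}/\beta_{ij})=u_i+u_j$, and let $t$ be the largest absolute value of this quantity over the edges. Normalizing $u$ in each connected component gives $|u|\le2nt$. Then
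\[\beta_*\,t\,(1-e^{-t})\le\sum_e(\hat\beta_e-\beta_e)\log(\hat\beta_e/\beta_e)\le4n^2\eta t,\]
which forces $t\le1/n$. Such a scaling can be computed in time polynomial in $n$ and $1/\eta$~\cite{lsw}. Trimming takes at most $n^2$ rounds.

\end{document}
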